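# Equilibrium Asset Pricing Under Heterogeneous Beliefs and Short-Sale Constraints: Linear Convergence at a Rate Governed by Asset Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a price adjustment algorithm for a mean–variance market with $K$ heterogeneous investors whose holdings are confined to intervals. The algorithm observes only aggregate excess demand and converges linearly whenever an equilibrium exists. Let $\kappa$ bound the condition numbers of the investors' correlation matrices, and let $\chi$ be a condition number of the market, for which we give an explicit formula. Given bounds on $\kappa$, $\chi$ and the slope of demand, relative accuracy $\varepsilon$ takes $O(\kappa^2\log^3\chi\,\log(\chi/\varepsilon))$ demand evaluations. The known bounds for gradient methods are polynomial in $\chi$. Under a short-sale ban with positive supplies, bounded $\kappa$ and polynomially scaled data, our bound is polylogarithmic in $K$. In contrast, every deterministic method that moves prices by linear combinations of observed excess demands needs order $\sqrt K$ evaluations in some such market.

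*Keywords*: Equilibrium pricing; short-sale constraints; tâtonnement; linear convergence; oracle complexity.

## 1. Introduction

In the capital asset pricing model of Sharpe (1964) and Lintner (1965), investors share their beliefs and trade without limits, and equilibrium prices have a closed form. Jarrow (1980) allowed beliefs to differ and short sales to be restricted. Prices then depend on which investors are constrained in which assets, and in general they must be computed. A natural approach is to announce trial prices, observe the total excess demand, and revise the prices. Each announcement makes every investor solve a portfolio problem, so the number of announcements is the main measure of cost.

Tong *et al.* (2017a) studied this approach for holdings restricted to intervals. They identified a normalized tâtonnement with a subgradient method for a dual problem. Their main result (Theorem 4.3) is that the prices converge to an equilibrium at a sub-linear rate. Tong *et al.* (2017b) proved asymptotic convergence of an algorithm for a model with margin requirements.

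Better rates follow from general optimization theory. Dual gradient methods converge linearly under an error bound (Luo and Tseng, 1993; Necoara and Nedelcu, 2015). If $\chi$ is the resulting condition number, they need order $\chi$ evaluations for each digit of accuracy. Restarted accelerated methods need order $\sqrt\chi$ (Necoara *et al.*, 2019); see Chen *et al.* (2025) for acceleration in Fisher markets. Cutting-plane methods depend only logarithmically on $\chi$, but their count is proportional to the number $J$ of assets (Vaidya, 1996; Paes Leme and Wong, 2020).

Another line of work learns a separate step size for each coordinate. Jambulapati *et al.* (2023) do so for quadratic objectives, which covers markets without constraints. Kunstner *et al.* (2023) compete, up to a factor $\sqrt{2J}$, with the best fixed diagonal scaling of a smooth strongly convex function; see also Tyurin *et al.* (2026). With short-sale constraints, however, a good fixed scaling need not exist. Consider one asset in unit supply, with unit variances and risk aversions. Let one investor expect the payoff 2 and the other $K-1$ expect 1. Demand has slope $-1$ just above the equilibrium price 1 and slope $-K$ just below it. No rescaling changes this ratio.

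In this paper, we replace the polynomial dependence on $\chi$ by a polylogarithmic one, without a factor of $J$. The only parameter that enters polynomially is a bound $\kappa$ on the condition numbers of the investors' correlation matrices. It does not depend on the number of investors, their expected payoffs, variances or risk aversions, or their trading limits. If an equilibrium exists and the algorithm is given valid bounds on its parameters, it reaches relative accuracy $\varepsilon$ in
$$O\big(\kappa^2\log^3\chi\,\log(\chi/\varepsilon)\big)$$
evaluations (Theorem 4.5). A variant makes the suitably normalized excess demand at most $\varepsilon$ in $O(\kappa^2\log^4(2/\varepsilon))$ evaluations, with an absolute implied constant (Corollary 4.6). To our knowledge, these are the first bounds for the constrained model that use only aggregate demand and avoid polynomial dependence on both $K$ and $J$ for fixed $\kappa$. We also prove that a broad class of methods, which contains normalized and accelerated tâtonnement, cannot achieve this (Theorem 5.1).

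The proof has two ingredients. First, around every price vector, the dual function is bounded globally from above and below by two rescalings of one separable function. Separable upper bounds are familiar from parallel coordinate descent (Richtárik and Takáč, 2016); here we need both sides, and the function is neither quadratic nor known to the algorithm. Second, we average excess demand along a ray with geometrically decreasing weights. This detects a sharp increase in the slope of demand before prices reach it. Our multiplicative sign update is related to Rprop (Riedmiller and Braun, 1993). The update, and the idea of counting how often a coordinate can grow, are also indebted to width-independent methods for positive linear programs (Luby and Nisan, 1993; Awerbuch and Khandekar, 2009; Allen-Zhu and Orecchia, 2015). Those methods rely on nonnegative coefficients, whereas cross-price effects here may have either sign.

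Section 2 sets up the market, and Sec. 3 states the algorithm. Section 4 contains the convergence proof. Section 5 treats the short-sale ban and compares the algorithm with other methods. Section 6 concludes.

## 2. The Model

We use the model of Tong *et al.* (2017a), with the riskless asset as numéraire. There are $K$ investors and $J$ risky assets, in total supply $N\in\mathbb R^J$. Investor $k$ believes that payoffs have mean $\mu^k$ and positive definite covariance matrix $\Sigma^k$, and has risk aversion $\alpha^k>0$. Put $Q^k=\alpha^k\Sigma^k$. The investor's holding of asset $j$ must lie in a nonempty closed interval $\Omega^k_j$, possibly unbounded. Write $\Omega^k=\prod_j\Omega^k_j$.

After the budget constraint has been used to eliminate the riskless holding, the demand at prices $P=(p_j)\in\mathbb R^J$ is
$$\Phi^k(P)=\operatorname*{arg\,max}_{\Phi\in\Omega^k}\{u^k(\Phi)-P^\top\Phi\},\qquad u^k(\Phi)=(\mu^k)^\top\Phi-\tfrac12\Phi^\top Q^k\Phi .$$
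Its coordinates are denoted by $\phi^k_j(P)$. The excess demand is $Z(P)=\sum_k\Phi^k(P)-N$.

**Definition 2.1.** A vector $P$ is an *equilibrium price* if $Z(P)=0$. The set of equilibrium prices is $\mathcal E$.

An *evaluation* is one exact observation of $Z$ at a chosen price vector. Norms and distances are Euclidean.

The algorithm uses two bounds on the data. The first is a number
$$\Lambda\ge\sum_{k=1}^K 1/\lambda_{\min}(Q^k). \tag{1}$$
The second is an integer $\kappa\ge1$ for which there are positive diagonal matrices $D^k$ with
$$D^k/\kappa\preceq Q^k\preceq D^k,\qquad k=1,\dots,K. \tag{2}$$
The matrices $D^k$ may differ across investors and need not be known. If each investor's correlation matrix $C^k$ has condition number at most $\kappa$, then (2) holds with $D^k=\lambda_{\max}(C^k)\operatorname{diag}(Q^k)$. Thus every market satisfies (2) for some $\kappa$.

## 3. The Algorithm

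The algorithm works in stages. During a stage the base price $P$ is fixed, and each asset has a trial increment with the sign of its excess demand at $P$. The increment grows if the imbalance persists at the trial prices, and shrinks otherwise.

Choose an integer $\ell\ge4$, and set
$$q=6\ell,\qquad \eta=\frac1{2q\kappa},\qquad T=\frac\ell\eta=12\kappa\ell^2 .$$
For $i=q,\dots,2q$, let $w_i$ be proportional to $(2/3)^i$, with $\sum_iw_i=1$. Put $\nu=\sum_i iw_i\in[q,2q]$. Sums over $i$ run from $q$ to $2q$ unless otherwise indicated.

**A price adjustment algorithm with multiplicative increments:**

**Step 0:** Choose $P_0\in\mathbb R^J$ and set $n=0$.

**Step 1:** Set $P=P_n$, evaluate $z=Z(P)$, and put $H_0=z/(2q\Lambda)$.

**Step 2:** For $t=0,\dots,T-1$, compute $Y_t=\sum_i i\,w_i\,Z(P+iH_t)$, and for each asset $j$ set
$$H_{t+1,j}=\begin{cases}(1+\eta)H_{t,j},& H_{t,j}Y_{t,j}>0,\\ (1-\eta)H_{t,j},&\text{otherwise.}\end{cases}$$

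**Step 3:** Set
$$\bar H=\frac{H_T+\eta\sum_{t<T}H_t}{1+\ell},\qquad P_{n+1}=P+\nu\bar H .$$
Increase $n$ by one and return to Step 1.

In practice one stops at Step 1 once $\|z\|$ is small enough; we analyze the infinite sequence. A stage uses $1+(q+1)T\le76\kappa\ell^3$ evaluations. Each price is updated from the excess demands for that asset alone. No utilities, individual holdings or trading limits are observed.

## 4. Convergence Analysis

We first describe the equilibria and derive an error bound. We then estimate the progress made in one stage, from which the convergence theorem follows.

As in Tong *et al.* (2017a), we work with the dual function
$$g(P)=P^\top N+\sum_k\max_{\Phi\in\Omega^k}\{u^k(\Phi)-P^\top\Phi\}.$$
Define
$$B(P,h)=g(P+h)-g(P)+Z(P)^\top h .$$
For fixed $P$, put $s^k=\mu^k-Q^k\Phi^k(P)-P$. The optimality condition for investor $k$ is
$$s^k_j\,d\le0\quad\text{for all } j \text{ and all } d\in\Omega^k_j-\phi^k_j(P). \tag{3}$$
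Expanding $u^k$ around $\Phi^k(P)$ gives the identity
$$B(P,h)=\sum_k\ \max_{d\in\Omega^k-\Phi^k(P)}\Big\{(s^k-h)^\top d-\tfrac12d^\top Q^kd\Big\}. \tag{4}$$
Taking $d=0$ gives a lower bound, and (1) and (3) give an upper bound:
$$0\le B(P,h)\le\tfrac\Lambda2\|h\|^2. \tag{5}$$
Hence $g$ is convex and differentiable, $\nabla g=-Z$, and $\mathcal E$ is the set of minimizers of $g$. Inequality (5) also implies that $Z$ is $\Lambda$-Lipschitz (Nesterov, 2004, Theorem 2.1.5).

When $\mathcal E\ne\emptyset$, write $\Delta(P)=g(P)-\min g$. Applying (5) at $P$ with $h=Z(P)/\Lambda$, and then at a nearest equilibrium, gives
$$\frac{\|Z(P)\|^2}{2\Lambda}\le\Delta(P)\le\frac\Lambda2\operatorname{dist}(P,\mathcal E)^2. \tag{6}$$

Parts (a) and (b) of the next theorem are a direct application of the optimality conditions. We need them for the explicit constant in (c).

**Theorem 4.1.** *(a) An equilibrium exists if and only if $N_j\in\Omega^1_j+\dots+\Omega^K_j$ for every $j$. In that case the equilibrium holdings $\Phi^{k*}$ are unique.*

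*(b) Suppose an equilibrium exists. Put $m^k=\mu^k-Q^k\Phi^{k*}$ and*
$$\underline p_j=\max\{m^k_j:\phi^{k*}_j<\sup\Omega^k_j\},\qquad \overline p_j=\min\{m^k_j:\phi^{k*}_j>\inf\Omega^k_j\},$$
*with $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$. Then $\mathcal E=\{P:\underline p_j\le p_j\le\overline p_j\text{ for all }j\}$.*

*(c) Let $L=\max_k\lambda_{\max}(Q^k)$. Choose $b>0$ so small that each finite $\underline p_j$ is attained by an investor who can buy $b$ more units of asset $j$, and each finite $\overline p_j$ by one who can sell $b$ units. Then, for all $P$,*
$$\operatorname{dist}(P,\mathcal E)^2\le2L\,\Delta(P)+4\Delta(P)^2/b^2 .$$

**Proof.** The condition in (a) is necessary for market clearing. If it holds, the strictly concave and coercive problem
$$\max\Big\{\sum_ku^k(\Phi^k):\ \Phi^k\in\Omega^k,\ \sum_k\Phi^k=N\Big\}$$
has a unique solution $(\Phi^{k*})$. Define $\underline p_j$ and $\overline p_j$ from it. We have $\underline p_j\le\overline p_j$, since otherwise a small transfer of asset $j$ between two investors would increase the objective.

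Any equilibrium allocation solves this problem, because total expenditure is the same for all market-clearing allocations. Thus $P\in\mathcal E$ if and only if $\Phi^k(P)=\Phi^{k*}$ for all $k$. By the optimality condition (3), this is equivalent to $\underline p_j\le p_j\le\overline p_j$ for all $j$. This proves (a) and (b).

For (c), let $P^*$ be the point of $\mathcal E$ nearest to $P$, and put $h=P-P^*$. If $h_j>0$, then $p^*_j=\overline p_j$, so at $P^*$ some investor has $s^k_j=0$ and can sell $b$ units. If $h_j<0$, some investor has $s^k_j=0$ and can buy $b$ units. In (4) at $P^*$, let only this investor trade asset $j$, and use $Q^k\preceq LI$. We obtain
$$\Delta(P)=B(P^*,h)\ge\sum_j x_j,\qquad x_j=\max_{0\le d\le b}\{|h_j|d-Ld^2/2\}.$$
If $|h_j|\le Lb$, then $x_j=h_j^2/(2L)$. Otherwise $x_j\ge b|h_j|/2$. In both cases $h_j^2\le2Lx_j+4x_j^2/b^2$. Summing over $j$ proves (c). □

We call $\chi\ge2$ a *condition number* of the market, for the starting point $P_0$, if
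$$\Lambda\operatorname{dist}(P,\mathcal E)^2\le\chi\,\Delta(P)\quad\text{whenever } g(P)\le g(P_0). \tag{7}$$
By Theorem 4.1, one valid choice is
$$\chi=\Lambda\big(2L+4\Delta(P_0)/b^2\big). \tag{8}$$

The following lemma is the only place where (2) is used. It holds for price changes of every size, however many constraints become active or inactive.

**Lemma 4.2.** *For each $P$ there are convex functions $S_j:\mathbb R\to[0,\infty)$, with $S_j(0)=0$, such that for all $h$,*
$$\sum_jS_j(h_j)\le B(P,h)\le\frac1\kappa\sum_jS_j(\kappa h_j). \tag{9}$$
*Consequently, if $h'_j\in\{h_j,-h_j\}$ for each $j$ and $0\le\theta\le1/\kappa$, then*
$$B(P,\theta h')\le\theta\,\big[g(P+h)-2g(P)+g(P-h)\big]. \tag{10}$$

**Proof.** Define
$$S_j(v)=\sum_k\ \max_{d\in\Omega^k_j-\phi^k_j(P)}\Big\{(s^k_j-v)d-\tfrac12D^k_{jj}d^2\Big\}.$$
This function is finite, convex and nonnegative, and $S_j(0)=0$ by (3). Replacing $Q^k$ by $D^k$ in (4) makes the maximization separable and gives the left inequality in (9).

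For the right inequality, every feasible $d$ satisfies $(s^k)^\top d\le0$, and hence $(s^k)^\top d\le(s^k)^\top d/\kappa$. Together with $Q^k\succeq D^k/\kappa$, this gives
$$(s^k-h)^\top d-\tfrac12d^\top Q^kd\le\frac1\kappa\Big[(s^k-\kappa h)^\top d-\tfrac12d^\top D^kd\Big].$$
Maximize over $d$ and sum over $k$.

Finally, convexity and $S_j(0)=0$ give $S_j(\kappa\theta h'_j)\le\kappa\theta S_j(h'_j)$. Since $S_j\ge 0$, two applications of (9) yield
$$B(P,\theta h')\le\theta\sum_j\big[S_j(h_j)+S_j(-h_j)\big]\le\theta\,[B(P,h)+B(P,-h)],$$
which is (10). □

Now consider one stage, with base price $P$, excess demand $z=Z(P)$ and output $P^+=P+\nu\bar H$. Define
$$\Gamma(H)=g(P)-\sum_iw_i\,g(P+iH),\qquad \gamma_t=\Gamma(H_t),\qquad A_t=\sum_j|H_{t,j}Y_{t,j}|,$$
and
$$R_{t,i}=B(P+iH_t,-iH_t)=g(P)-g(P+iH_t)-i\,Z(P+iH_t)^\top H_t .$$
The function $\Gamma$ is concave, and $R_{t,i}\ge0$. Moreover,
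$$0\le\sum_iw_iR_{t,i}=\gamma_t-H_t^\top Y_t\le\gamma_t+A_t. \tag{11}$$
The next two lemmas bound the time average of $\gamma_t+A_t$ from above and from below.

**Lemma 4.3.** *Every stage satisfies*
$$g(P)-g(P^+)\ge\frac2{5T}\sum_{t<T}(\gamma_t+A_t).$$

**Proof.** Fix $t<T$, and write $G_i=g(P+iH_t)$ for all integers $i\ge0$. By Step 2, $H_{t+1}=H_t+\eta H'$, where $H'_j=\pm H_{t,j}$ and $Y_t^\top H'=A_t$. For $i\le2q$ we have $i\eta\le1/\kappa$. Applying (10) at the point $P+iH_t$ therefore gives
$$g(P+iH_{t+1})\le G_i-i\eta\,Z(P+iH_t)^\top H'+i\eta\,(G_{i+1}-2G_i+G_{i-1}).$$
Put $\rho_i=G_0+iG_{i+1}-(i+1)G_i$, so that $\rho_i-\rho_{i-1}=i(G_{i+1}-2G_i+G_{i-1})$. Averaging with the weights $w_i$, we get
$$\gamma_{t+1}\ge\gamma_t+\eta A_t-\eta\sum_iw_i(\rho_i-\rho_{i-1}). \tag{12}$$

Convexity of $g$ gives $\rho_i\ge0$. It also gives $G_{i+1}-G_i\le-Z(P+(i+1)H_t)^\top H_t$, and so
$$\rho_i=G_0-G_{i+1}+(i+1)(G_{i+1}-G_i)\le R_{t,i+1}.$$
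Since $w_i-w_{i+1}=w_{i+1}/2$, summation by parts and (11) yield
$$\sum_iw_i(\rho_i-\rho_{i-1})\le\frac12\sum_{i=q+1}^{2q}w_iR_{t,i}+w_{2q}R_{t,2q+1}\le\frac{\gamma_t+A_t}2+w_{2q}R_{t,2q+1}. \tag{13}$$

We next show that the last term is at most $\gamma_0/\ell$. For $q\le i\le2q$, we have $iH_0=az/\Lambda$ with $a=i/(2q)\in[1/2,1]$. For such $a$, $a-a^2/2\ge3/8$. Thus (5) gives
$$\gamma_0\ge\frac{3\|z\|^2}{8\Lambda}.$$
Also $\|H_t\|\le(1+\eta)^T\|H_0\|\le e^\ell\|H_0\|$, so (5) gives
$$R_{t,2q+1}\le\frac{(2q+1)^2}{8q^2}\,e^{2\ell}\,\frac{\|z\|^2}\Lambda\le\frac34\,e^{2\ell}\,\frac{\|z\|^2}\Lambda\le2e^{2\ell}\gamma_0 .$$
We have $w_q\le1/2$, and hence $w_{2q}\le\frac12(2/3)^{6\ell}$. Since $(2/3)^6e^2<2/3$,
$$w_{2q}R_{t,2q+1}\le(2/3)^\ell\gamma_0\le\gamma_0/\ell .$$

Substituting in (12) and (13), we obtain
$$\gamma_{t+1}-\gamma_t\ge\frac\eta2(A_t-\gamma_t)-\frac{\eta\gamma_0}\ell .$$
Sum over $t<T$. As $\eta T=\ell$, the terms in $\gamma_0$ cancel, leaving $\eta\sum_{t<T}A_t\le2\gamma_T+\eta\sum_{t<T}\gamma_t$. Therefore
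$$\eta\sum_{t<T}(\gamma_t+A_t)\le2\Big(\gamma_T+\eta\sum_{t<T}\gamma_t\Big)\le2(1+\ell)\,\Gamma(\bar H)\le2(1+\ell)\big[g(P)-g(P^+)\big].$$
The last two steps are Jensen's inequality for $\Gamma$ and for $g$. The claim follows from $\eta=\ell/T$, $\ell/(1+\ell)\ge4/5$ and the nonnegativity in (11). □

**Lemma 4.4.** *For every $v\in\mathbb R^J$,*
$$\frac1T\sum_{t<T}(\gamma_t+A_t)\ge\frac1{10\kappa}\Big[g(P)-g(P+v)-2\Lambda e^{-\ell/2}\|v\|^2\Big].$$

**Proof.** Let $S_j$ be the functions of Lemma 4.2 at the base price $P$. Put $M=e^{\ell/2}$ and
$$\psi_j=z_jv_j-S_j(v_j),\qquad \mathcal J=\{j:\ \psi_j>0,\ |v_j|\le M|z_j|/(2\Lambda)\}.$$
By the left inequality in (9), $\sum_j\psi_j\ge g(P)-g(P+v)$. If $j\notin\mathcal J$, then either $\psi_j\le0$ or $\psi_j\le|z_jv_j|\le2\Lambda v_j^2/M$. Hence
$$\sum_{j\in\mathcal J}\psi_j\ge g(P)-g(P+v)-2\Lambda\|v\|^2/M. \tag{14}$$
For $j\in\mathcal J$ we have $z_jv_j>0$, so $H_{t,j}$ is nonzero and has the sign of $v_j$ for all $t$. Define
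$$U_t=\{j\in\mathcal J:\ H_{t,j}Y_{t,j}\le0\ \text{ or }\ |H_{t,j}|\ge M|H_{0,j}|\}.$$

We first claim that
$$\sum_{j\in U_t}\psi_j\le2\kappa(\gamma_t+A_t). \tag{15}$$
Let $V_j=v_j/\kappa$ for $j\in U_t$, and $V_j=0$ otherwise. The right inequality in (9) gives
$$g(P)-g(P+V)=z^\top V-B(P,V)\ge\frac1\kappa\sum_{j\in U_t}\psi_j\ge0 .$$
On the other hand, the tangent plane to $g$ at $P+iH_t$ gives
$$g(P)-g(P+V)\le R_{t,i}+Z(P+iH_t)^\top V .$$
Multiply this by $iw_i$ and sum over $i$. Using $\nu\ge q$, $i\le2q$ and (11), we obtain
$$\frac q\kappa\sum_{j\in U_t}\psi_j\le2q(\gamma_t-H_t^\top Y_t)+Y_t^\top V. \tag{16}$$
Let $j\in U_t$. If $H_{t,j}Y_{t,j}\le0$, then $Y_{t,j}V_j\le0$. Otherwise
$$|V_j|\le M|z_j|/(2\Lambda)=qM|H_{0,j}|\le q|H_{t,j}| .$$
It follows that
$$Y_t^\top V\le q\sum_j\max\{H_{t,j}Y_{t,j},0\}\le2q(A_t+H_t^\top Y_t).$$
Substituting in (16) proves (15).

We next claim that each $j\in\mathcal J$ belongs to $U_t$ for at least $T/5$ values of $t<T$. Let $n_j$ be the number of such values, and put
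$$x_t=\min\{\ln(H_{t,j}/H_{0,j}),\ \ell/2+\eta\},$$
so that $x_0=0$. Note that $\eta\le1/48$. If $j\notin U_t$, then $x_t<\ell/2$ and the increment grows, so $x_{t+1}-x_t=\ln(1+\eta)\ge0.95\eta$. If $j\in U_t$, then $x_{t+1}-x_t\ge\ln(1-\eta)\ge-1.05\eta$. Consequently,
$$0.95\eta(T-n_j)-1.05\eta n_j\le x_T\le\eta T/2+\eta .$$
Thus $n_j\ge0.225T-0.5\ge T/5$, as $T\ge20$.

Summing (15) over $t$ now gives $\frac T5\sum_{j\in\mathcal J}\psi_j\le2\kappa\sum_{t<T}(\gamma_t+A_t)$. Together with (14), this proves the lemma. □

We can now prove the main result.

**Theorem 4.5.** *Suppose that an equilibrium exists and that $\Lambda$, $\kappa$ and $\chi$ satisfy (1), (2) and (7). Put $r_0=\operatorname{dist}(P_0,\mathcal E)$ and*
$$\delta=\frac1{50\kappa}\min\Big\{1,\frac{e^{\ell/2}}{4\chi}\Big\}.$$
*For every integer $\ell\ge4$, the prices $P_n$ converge to a point $P^*\in\mathcal E$, and*
$$\Delta(P_n)\le(1-\delta)^n\Delta(P_0),\qquad \operatorname{dist}(P_n,\mathcal E)^2\le\frac\chi2\,r_0^2\,e^{-\delta n}, \tag{17}$$
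$$\|P_n-P^*\|\le(1+2/\delta)\,e^\ell r_0\,e^{-\delta n/2}. \tag{18}$$
*In particular, let $\ell=\lceil2\ln(4\chi)\rceil$ and $0<\varepsilon<1$. Then $\delta=1/(50\kappa)$, and $\operatorname{dist}(P_n,\mathcal E)\le\varepsilon r_0$ after $\lceil50\kappa\ln(\chi/\varepsilon^2)\rceil$ stages. These stages use*
$$O\big(\kappa^2\log^3\chi\,\log(\chi/\varepsilon)\big)$$
*evaluations, with an absolute implied constant.*

**Proof.** Lemmas 4.3 and 4.4 give, for every $v$,
$$g(P_n)-g(P_{n+1})\ge\frac1{25\kappa}\Big[g(P_n)-g(P_n+v)-2\Lambda e^{-\ell/2}\|v\|^2\Big]. \tag{19}$$
Taking $v=0$ shows that $g(P_n)$ is nonincreasing, so (7) applies to every $P_n$.

Let $\hat P$ be the equilibrium nearest to $P_n$, and take $v=\theta(\hat P-P_n)$ with $\theta=\min\{1,e^{\ell/2}/(4\chi)\}$. By convexity, $g(P_n)-g(P_n+v)\ge\theta\Delta(P_n)$. By (7),
$$2\Lambda e^{-\ell/2}\|v\|^2\le2e^{-\ell/2}\theta^2\chi\,\Delta(P_n)\le\tfrac\theta2\Delta(P_n).$$
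Hence (19) gives $\Delta(P_{n+1})\le(1-\delta)\Delta(P_n)$. Combining this with (6) and (7) proves (17).

Since $\nu\le2q$ and $\|\bar H\|\le e^\ell\|H_0\|$, inequalities (6) and (17) imply
$$\|P_{n+1}-P_n\|\le e^\ell\,\|Z(P_n)\|/\Lambda\le e^\ell r_0\,e^{-\delta n/2}.$$
The sequence is therefore Cauchy, and its limit lies in the closed set $\mathcal E$ by (17). Summing the geometric series and using $1/(1-e^{-x})\le1+1/x$ gives (18). The last assertion follows from (17) and the bound of $76\kappa\ell^3$ evaluations per stage. □

Tong *et al.* (2017a) stop when the excess demand is small. For that criterion the condition number can be removed altogether, using the regularization device of Nesterov (2012).

**Corollary 4.6.** *Suppose that an equilibrium exists and that (1) and (2) hold. Let $0<\varepsilon<1$. Run the algorithm on the function $Z(P)-\varepsilon\Lambda(P-P_0)$, with $2\Lambda$ in place of $\Lambda$ and $\ell=\lceil2\ln(16/\varepsilon)\rceil$. After $n=\lceil50\kappa\ln(4/\varepsilon^3)\rceil$ stages,*
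$$\|Z(P_n)\|\le2\varepsilon\Lambda r_0 .$$
*The number of evaluations is $O(\kappa^2\log^4(2/\varepsilon))$, with an absolute implied constant.*

**Proof.** The modified function is the excess demand of a market with one more investor. This investor is unconstrained and has mean $P_0$ and $Q=I/(\varepsilon\Lambda)$. The enlarged market satisfies (1) with $2\Lambda$ and (2) with the same $\kappa$. Its dual function is $g(P)+\frac{\varepsilon\Lambda}2\|P-P_0\|^2$. By strong convexity, it has a unique equilibrium $\tilde P$ and condition number $4/\varepsilon$.

Comparing the new dual function at $\tilde P$ and at the point of $\mathcal E$ nearest to $P_0$ shows that $\|\tilde P-P_0\|\le r_0$. Thus $\|Z(\tilde P)\|=\varepsilon\Lambda\|\tilde P-P_0\|\le\varepsilon\Lambda r_0$. Theorem 4.5 gives $\|P_n-\tilde P\|\le\varepsilon r_0$. The result follows because $Z$ is $\Lambda$-Lipschitz. □

## 5. Examples

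The examples in this section are analytical. They make the dependence on the number of investors explicit.

### 5.1. *Markets without short sales*

Suppose that $\Omega^k_j=[0,\infty)$ for all $j$ and $k$, and that $N_{\min}=\min_jN_j>0$. The largest equilibrium holder of asset $j$ owns at least $N_j/K$ units and can both buy and sell. This investor's valuation $m^k_j$ therefore equals both $\underline p_j$ and $\overline p_j$. We recover the uniqueness theorem of Tong *et al.* (2017a), and we may take $b=N_{\min}/K$.

Let $\lambda=\min_k\lambda_{\min}(Q^k)$ and $\Lambda=K/\lambda$. By (6) and (8), a valid condition number is
$$\chi=\frac{2KL}\lambda+2K^4\Big(\frac{r_0}{\lambda N_{\min}}\Big)^2 .$$
Assume that the ratios $L/\lambda$ and $r_0/(\lambda N_{\min})$ are bounded by a fixed power of $K\ge2$. Theorem 4.5 then gives relative accuracy $\varepsilon$ in
$$O\big(\kappa^2\log^3K\,\log(K/\varepsilon)\big)$$
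evaluations, whatever the number of assets.

### 5.2. *Comparison results*

Call a deterministic method a *linear-span method* if $P_{n+1}-P_0$ is a linear combination of $Z(P_0),\dots,Z(P_n)$. Here $n$ counts evaluations. The scalar coefficients may depend on $K$, $J$, the matrices $Q^k$, the excess demands observed so far, and the corresponding differences of values of $g$. This class contains the algorithm of Tong *et al.* (2017a) with any fixed gain sequence. It also contains gradient methods with momentum and restarts, and conjugate gradient methods.

The proof below uses the classical polynomial method (Nemirovsky, 1992). The choice of squares as interpolation nodes is borrowed from Špalek (2008).

**Theorem 5.1.** *Let $K\ge2$ and $m=\lfloor\sqrt{K-1}\rfloor$. For every linear-span method there is a market with $K$ investors, $m+1$ assets, no short sales and $Q^k=I$ for all $k$, with a unique equilibrium $P^*$ and a starting point $P_0\ne P^*$, such that*
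$$\|P_n-P^*\|\ge\tfrac1{18}\|P_0-P^*\|\qquad\text{for all } n\le m .$$
*In the same market, the algorithm of Sec. 3 reaches relative accuracy $\varepsilon\in(0,1)$ in $O(\log^3K\,\log(K/\varepsilon))$ evaluations.*

**Proof.** Index the assets by $j=0,\dots,m$. Put $c_j=1+j^2\le K$ and $C=\operatorname{diag}(c_j)$. For a parameter $\beta>0$, let $N_j=c_j\beta$, and let $\mu^k_j=2\beta$ if $k\le c_j$ and $\mu^k_j=0$ otherwise. The unique equilibrium is $P^*=(\beta,\dots,\beta)^\top$, and
$$Z(P)=C(P^*-P)\qquad\text{for }P\in[0,2\beta]^{m+1}.$$
Take $P_0=P^*+y$, where $y_j=c_j^{-1/2}$.

When the method is run on the linear map $C(P^*-P)$, the vectors $P_n-P^*$ do not depend on $\beta$. Choose $\beta\ge\sqrt{2(m+1)}$ so large that $P_0,\dots,P_m$ lie in $[0,2\beta]^{m+1}$. The method then generates the same points in the market. By induction, $P_n-P^*=f(C)y$ for a polynomial $f$ of degree at most $n$ with $f(0)=1$.

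For $n\le m$, Lagrange interpolation at $c_0,\dots,c_m$ gives
$$1=f(0)\le\sum_j a_j|f(c_j)|,\qquad a_j=\prod_{l\ne j}\frac{1+l^2}{|l^2-j^2|}.$$
The product of the denominators is $(m!)^2$ if $j=0$, and $(m-j)!\,(m+j)!/2$ otherwise. In both cases it is at least $(m!)^2/2$. Moreover,
$$\prod_{l=0}^m(1+l^2)\le(m!)^2\prod_{l\ge1}(1+l^{-2})=(m!)^2\,\frac{\sinh\pi}\pi<4(m!)^2 .$$
Therefore $a_j\le8/c_j=8y_j^2$, and the Cauchy–Schwarz inequality gives $1\le8\|y\|\,\|f(C)y\|$. Since
$$\|y\|^2\le1+\tfrac12+\sum_{j\ge2}\frac1{j^2-1}=\tfrac94,$$
we conclude that $\|f(C)y\|\ge\|y\|/18$.

For the last assertion, we may take $\kappa=1$, $\Lambda=K$, $L=1$ and $b=\beta$. Also $\Delta(P_0)=y^\top Cy/2=(m+1)/2$. By (8), $\chi=3K$ is a condition number, and Theorem 4.5 applies. □

Some polynomial dependence on $\kappa$ is unavoidable. With a single unconstrained investor, finding the equilibrium amounts to solving a positive definite linear system from matrix–vector products. For condition number $\kappa$ and sufficiently large dimension, every deterministic method needs order $\sqrt\kappa$ products in the worst case to reduce the error by a fixed factor (Nemirovsky, 1992).

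## 6. Conclusion

We have shown that, whenever an equilibrium exists, prices in the mean–variance market with interval constraints can be found from aggregate demand at a linear rate. The cost is quadratic in the conditioning of asset correlations and polylogarithmic in the condition number of the market. For bounded $\kappa$, this improves exponentially on the dependence of the known gradient bounds on $\chi$. Theorem 5.1 shows that the improvement cannot be obtained by choosing better scalar gains or adding momentum.

The result concerns worst-case complexity. Our constants are large, we report no numerical experiments, and we do not claim an advantage in markets of moderate size. When there are few assets, or when a strong common factor makes $\kappa$ comparable to $J$, cutting-plane bounds are better. The optimal exponent of $\kappa$, among bounds that are polylogarithmic in $\chi$ and independent of $J$, lies between $1/2$ and $2$ for deterministic methods. We leave its value open.
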